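# On the Exact Cost of Discontinuities in the Coding of Piecewise-Smooth Gaussian Processes

Claude

*Autonomous unpublished manuscript*

***Abstract*—A standard model for a row of an image joins independent copies of a stationary process at the points of a Poisson process. Cohen, Daubechies, Guleryuz, and Orchard showed that wavelet coders compress this model with the power law of its smooth pieces, spending $O(\log^2(1/D))$ bits per discontinuity at distortion $D$. This paper determines what a discontinuity costs the best possible code. For Gaussian pieces with a regular spectral density decaying like $|\omega|^{-2r-1}$, $r>0$, we expand the Shannon rate-distortion function $R$ with an error that tends to zero. On average, each discontinuity adds $\frac18(2r+1)(2r+9)\log_2R+O(1)$ bits. The same price holds for variable-length coding of a single realization. For the infinitely smooth Gaussian pieces with spectral density $\exp(-(1+\omega^2)^{q/2})$, $0<q<1$, the price is asymptotic to an explicit multiple of $\log^2(1/D)$, so no code improves on the order of the wavelet budget. The price splits into a cost for locating the discontinuity and a cost for restarting the process. We find the first, with its constant term, without a Gaussian assumption, under moment conditions on the Hölder norm of the pieces and on the logarithm of the jumps.**

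***Index Terms*—Gaussian processes, lower bounds, piecewise-smooth signals, rate-distortion, wavelets, Wiener–Hopf determinants.**

## I. Introduction

Much of the theoretical case for wavelet compression concerns signals that are smooth except at a few points. The piecewise-smooth model (PSM) of Cohen and d'Ales [1] makes this precise. The unit interval is cut at the points of a Poisson process of intensity $\mu$, and each piece carries an independent copy of a stationary process. For bounded pieces with a $\mathcal C^{2r}$ autocorrelation, $r\ge1$, Cohen, Daubechies, Guleryuz, and Orchard [2] built wavelet coders that achieve

$$D(R)\le CR^{-2r}.\tag{1}$$

The exponent is the same as for $\mu=0$. Each discontinuity receives a budget of order $\log^2(1/D)$ bits [2, Sec. IV-A]. As noted in [2], these are bounds for particular coders, and they leave the rate-distortion function of the model undetermined.

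The squared logarithm is usually blamed on the separate coding of the wavelet coefficients near an edge. Prandoni and Vetterli [3] and Dragotti and Vetterli [4] reduce it to a single logarithm, for piecewise polynomials and for pieces of fixed finite smoothness, by coding edges parametrically. However, (1) and its refinements control the smooth part only up to a constant factor, which hides any power of a logarithm. To learn what a discontinuity must cost, one needs the rate-distortion function with an error smaller than $\log R$.

Let $R_\mu(D)$ be the Shannon rate-distortion function of the PSM. Suppose that the pieces are Gaussian, with a positive spectral density that decays regularly like $|\omega|^{-2r-1}$, $r>0$ (condition (S1) below). We prove that, as $D\to0$,

$$R_\mu(D)-R_0(D)=\mu\,\frac{(2r+1)(2r+9)}{8}\,\log R_0(D)+\text{const}+o(1).\tag{2}$$

With a bounded error, the same formula holds for optimal variable-length coding of one realization. For Gaussian pieces with spectral density $\exp(-(1+\omega^2)^{q/2})$, $0<q<1$, we prove instead that

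$$R_\mu(D)-R_0(D)\sim\mu c_q\log^2\frac1D,\qquad c_q=\frac{q}{4\pi^2}\int_0^1s^{q-1}\log\frac{1+s}{1-s}\,ds.\tag{3}$$

For these sources, every code pays the squared logarithm.

The coefficient in (2) is the sum of $2r+1$ and $(2r+1)^2/8$. The first term pays for the position of the discontinuity. The second arises because the signal on one side no longer helps to predict the signal on the other. It is the larger term when $r>7/2$, and the same effect accounts for all of (3).

Several earlier results are close to these. For Gaussian processes without jumps, the water-filling formula is classical [5], and sharp first-order coding asymptotics are in [6]. Two-term eigenvalue asymptotics are known for special kernels [7]. Orders of magnitude for coding jump processes are given in [8], and Wagner and Ballé [9] find the exact entropy-distortion function of a signal with one jump and no other randomness. The second-order analysis of regionwise Gaussian lattice fields in [10] concerns dispersion, which is a different question. We know of no earlier determination of the cost of a jump on an infinite-dimensional random background.

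Section II fixes the model and treats Gaussian sources. Section III computes the cost of locating the discontinuities, and Section IV the cost of restarting. Section V combines them, and also gives a bounded process for which (2) holds with a bounded error. Section VI discusses limitations. The determinant estimates are in the Appendix.

We use the following conventions.

- Logarithms are natural and rates are in nats. The coefficient in (2) is unchanged if one uses bits and $\log_2$.
- Unless otherwise indicated, $\|\cdot\|$ is the $\mathcal L^2$ norm. We write $I$, $H$, and $h$ for mutual information, entropy, and differential entropy.
- Constants may depend on the model, including $\mu$, but not on the distortion.
- The Fourier transform is $\hat v(\omega)=\int v(x)e^{i\omega x}dx$.

## II. Rate-Distortion Preliminaries

### A. The Model

Let $f$ be a centered, strictly stationary, mean-square continuous process with autocorrelation $\mathcal R$, and let $\mathbf f=(f_0,f_1,\dots)$ be independent copies. Let $\tau=(d_1,\dots,d_L)$ be the ordered points of an independent Poisson process of intensity $\mu$ on $(0,1)$. Put $d_0=0$, $d_{L+1}=1$, and $\ell_i=d_{i+1}-d_i$. The PSM is the process $X$ that equals $f_i$ on $[d_i,d_{i+1})$. We write $X_\sigma$ when $\tau$ is replaced by a fixed configuration $\sigma$.

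Given $L\ge1$, each $\ell_i$ has a density bounded by $L$. With respect to Lebesgue measure on the ordered simplices, $\tau$ has density $p(\tau)=e^{-\mu}\mu^L$, so

$$h(\tau)=\mu-\mu\log\mu.\tag{4}$$

Given $\tau$, each jump $\Delta_i=f_i(d_i)-f_{i-1}(d_i)$ has the law of $\Delta=f_1(0)-f_0(0)$. We shall use two hypotheses.

- **(H1)** $E\|f\|^2_{\mathcal C^\gamma[0,1]}<\infty$ for some $\gamma\in(0,1)$.
- **(H2)** $E\log|\Delta|>-\infty$.

Under both, $\tau$ is almost surely a function of $X$. Kolmogorov's criterion gives (H1) in the setting of [2], and (H2) holds whenever $f(0)$ has a bounded density. Both hold for all the Gaussian pieces considered below. We put $M=\max_{i\le L}\|f_i\|_{\mathcal C^\gamma}$, so that $E(M^2\mid\tau)\le C(L+1)$.

### B. Rates and Lagrangians

Let $R_\mu(D)$ be the infimum of $I(X;Y)$ over all $Y$ jointly distributed with $X$ such that $E\|X-Y\|^2\le D$. Let $R^{\rm op}_\mu(D)$ be the infimum of $H(Y)$ over the countably valued such $Y$. Within one bit, this is the least expected length of a prefix code for a single realization. The encoder may randomize, but it shares no randomness with the decoder.

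For a source $Z$ with $E\|Z\|^2<\infty$ and a parameter $\theta>0$, define

$$F(Z)=\inf_Y\Big[I(Z;Y)+\frac{E\|Z-Y\|^2}{2\theta}\Big],\qquad G(Z)=\inf_Y\Big[H(Y)+\frac{E\|Z-Y\|^2}{2\theta}\Big].\tag{5}$$

Then $F\le G$, and both are concave in $1/\theta$. For a function $J$ of $\theta$, write $J^*(D)=\sup_\theta[J(\theta)-D/2\theta]$. By convexity, $R_\mu=F(X)^*$. The function $G(X)^*$ is the convex envelope of $R^{\rm op}_\mu$. Choosing between two codes with a coin shows that $0\le R_\mu^{\rm op}-G(X)^*\le\log2$.

Let $F(X|\tau)$ and $G(X|\tau)$ be the averages of $F(X_\sigma)$ and $G(X_\sigma)$ over the law of $\tau$. A channel for one source can be applied to a source coupled with it without increasing $I$ or $H$. Since $X_\sigma$ is mean-square continuous in $\sigma$, the averaged quantities are continuous, and nearly optimal channels can be chosen measurably. As $F$ is additive over independent pieces,

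$$F(X|\tau)=E\sum_{i=0}^LF_{\ell_i},\qquad F_\ell:=F(f|_{[0,\ell]}).\tag{6}$$

A finite quantizer with distortion $\varepsilon$ shows that $\limsup_{\theta\to0}2\theta G(X)\le\varepsilon$. Hence any channel that comes within $1$ of one of the four quantities $F(X)$, $G(X)$, $F(X|\tau)$, $G(X|\tau)$ has distortion tending to zero with $\theta$.

### C. Gaussian Sources

Fix a covariance operator with eigenvalues $\lambda_k$, and use coordinates in its eigenbasis. The usual dual variables [5] are

$$j(x)=\sum_k\Big[\frac12\log^+\frac{\lambda_k}\theta+\frac{x_k^2}{2\max(\lambda_k,\theta)}\Big],\qquad\iota(x,y)=j(x)-\frac{\|x-y\|^2}{2\theta}.$$

Let $Q$ be the centered Gaussian law with independent coordinates of variances $(\lambda_k-\theta)_+$. Then $\int e^{\iota(x,y)}Q(dy)=1$ for every $x$. For any source $Z$,

$$Ej(Z)-\log\sup_yEe^{\iota(Z,y)}\le F(Z)\le Ej(Z).\tag{7}$$

The left inequality is the Donsker–Varadhan bound. The right one uses the channel $e^{\iota(x,y)}Q(dy)$, for which $I\le E\iota$.

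If $Z$ is centered Gaussian with the given covariance, then

$$Ee^{\iota(Z,y)}=\exp\Big(-\sum_k(1-\lambda_k/\theta)_+\,y_k^2/2\theta\Big)\le1.$$

We thus recover the water-filling formula

$$F(Z)=\sum_kg(\lambda_k/\theta),\qquad g(x)=\tfrac12\big(\log^+x+\min(x,1)\big).\tag{8}$$

The next result is an analog of the $\frac12\log n$ redundancy for memoryless sources [11]. Its upper bound uses the Poisson functional representation of Li and El Gamal [12]; see also [13].

*Proposition 1:* Let $Z$ be centered Gaussian and let $n=\#\{k:\lambda_k\ge2\theta\}$. With an absolute constant $C$,

$$\tfrac12\log(1+n)-C\le G(Z)-F(Z)\le\tfrac12\log(1+F(Z))+C.$$

*Proof:* For the lower bound we may assume $n\ge4$. Fix $y$, and tilt the law of $Z$ by $e^{\iota(\cdot,y)}$. The coordinates remain independent. One with $\lambda_k\ge2\theta$ becomes $y_k+\sqrt\theta\,\xi_k$, with $\xi_k$ standard normal. It contributes to $\iota$ the term $-\frac12(1-\theta/\lambda_k)\xi_k^2$ plus an affine function of $\xi_k$.

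The characteristic function of this contribution has modulus at most $(1+u^2/4)^{-1/4}$. Under the tilted law, $\iota$ therefore has a density bounded by

$$\frac1{2\pi}\int(1+u^2/4)^{-n/4}du\le\frac1{2\pi}\int\frac{du}{1+nu^2/16}=\frac2{\sqrt n}.$$

Undoing the tilt gives $P(\iota(Z,y)>t)\le2e^{-t}/\sqrt n$. If $Y$ has probabilities $p_y$, a union bound gives

$$P\big(\iota(Z,Y)+\log p_Y>t\big)\le2e^{-t}/\sqrt n.$$

Hence $E\iota(Z,Y)-H(Y)\le\log(2e/\sqrt n)$, which is the lower bound.

For the upper bound, take a codebook of independent $Y_i\sim Q$ and unit-rate Poisson arrival times $T_i$. Let $K$ minimize $T_ie^{-\iota(Z,Y_i)}$. By the Poisson mapping theorem, given $Z$, the word $Y_K$ has law $e^{\iota(Z,y)}Q(dy)$ and the minimum is standard exponential. Chernoff's bound gives $E\sup_i|\log(T_i/i)|<\infty$. Therefore

$$E|\log K-\iota(Z,Y_K)|\le C.$$

The variable $\iota(Z,Y_K)$ is a sum of independent terms, one for each $\lambda_k>\theta$. There are at most $2F(Z)$ of them. Each is a constant plus half a difference of two $\chi_1^2$ variables, so the total variance is at most $4F(Z)$.

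An integer variable with mean absolute deviation $v$ has entropy at most $\log(1+v)+C$. It follows that

$$H(K)\le H(\lfloor\log K\rfloor)+E\log K+1\le E\iota(Z,Y_K)+\tfrac12\log(1+F(Z))+C.$$

Add $E\|Z-Y_K\|^2/2\theta$, condition on the codebook and arrival times, and fix a realization of them that is no worse than the average. □

## III. The Cost of Locating the Discontinuities

We now compare the PSM with the same source when both terminals know $\tau$. Conditional rate-distortion functions are a classical source of lower bounds [14]. Here the gap can be computed, with no Gaussian assumption.

*Proposition 2:* Let $\mu>0$ and assume (H1) and (H2). As $\theta\to0$,

$$F(X)=F(X|\tau)+\mu\,E\log\frac{\Delta^2}{2\mu\theta}+o(1),\tag{9}$$

$$G(X)=G(X|\tau)+\mu\log\frac1\theta+O(1).\tag{10}$$

The proof occupies the rest of this section.

### A. The Lower Bounds

The first lemma is a dual form of the known fact that the logistic law maximizes entropy for a given mean difference [15].

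*Lemma 3:* For every bounded interval $J$, every $y\in\mathcal L^2(J)$, and every $\beta>0$,

$$\int_J\exp\big(-\beta\|y-1_{[t,\infty)}\|^2_{\mathcal L^2(J)}\big)\,dt\le e/\beta.$$

*Proof:* Call the integral $z$. Let $\pi$ be the normalized integrand and $\Pi$ its distribution function. If $T\sim\pi$, then $1_{[T,\infty)}(x)$ has variance $\Pi(x)(1-\Pi(x))$. Hence

$$\log z=h(\pi)-\beta E\|y-1_{[T,\infty)}\|^2_{\mathcal L^2(J)}\le h(\pi)-\beta\int\Pi(1-\Pi).$$

Since $\int\pi\log(\Pi(1-\Pi))=-2$ and $\log x\le x-1$,

$$h(\pi)=2-\log\beta+\int\pi\log\frac{\beta\Pi(1-\Pi)}\pi\le1-\log\beta+\beta\int\Pi(1-\Pi).\qquad\square$$

*Lemma 4:* Let $U$ be a countably valued function of $X$ with $H(U)<\infty$. Then $H(U|Y)\to0$ whenever $E\|X-Y\|^2\to0$.

*Proof:* Choose finitely many disjoint compact subsets of $\mathcal L^2$, with total probability close to one, on each of which $U$ is constant. Selecting the set nearest to $Y$ shows that $U$ can be guessed with error probability tending to zero. Let $U_n$ merge all but the first $n$ values of $U$. Fano's inequality gives $H(U_n|Y)\to0$ for each $n$, while $H(U|U_n)\to0$ as $n\to\infty$. □

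*Step 1: A Coarse Description of the Jumps.* Fix $\varepsilon\in(0,1)$. Let $m\ge1$ be the least integer with the following two properties. First, the $d_i$ lie in distinct dyadic intervals $J_i$ of length $2^{-m}$. Second, there are $a_i,b_i\in2^{-m}\mathbb Z\cap[-2^m,2^m]$ with $|b_i-a_i|\ge(1-\varepsilon)|\Delta_i|$ and

$$\frac{X-a_i}{b_i-a_i}\le0\ \text{ on }J_i\cap\{t<d_i\},\qquad\frac{X-a_i}{b_i-a_i}\ge1\ \text{ on }J_i\cap\{t\ge d_i\}.\tag{11}$$

Let $U=(L,m,(J_i,a_i,b_i)_{i\le L})$, with ties broken by a fixed rule. This function of $X$ does not depend on $\theta$.

Both properties hold as soon as

$$2^{-m}<\min_i\ell_i,\qquad2^m\ge M+1,\qquad M2^{-\gamma m}+2^{-m}\le\tfrac\varepsilon2\min_i|\Delta_i|.$$

Thus (H1) and (H2) give $E[(L+1)m]<\infty$. Given $L$ and $m$, the variable $U$ has at most $2^{CmL}$ values. Hence $H(U)<\infty$.

*Step 2: Separating the Two Costs.* Let $Y$ come within $\theta$ of the infimum $F(X)$, and put $Y'=E(X\mid Y,U,\tau)$. The chain rule and orthogonality give

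$$I(X;Y)+H(U|Y)=I(\tau;Y,U)+I(X;Y,U\mid\tau),$$

$$E\|X-Y\|^2=E\|X-Y'\|^2+E\|Y'-Y\|^2.$$

Given $\tau$, the reconstruction $Y'$ is a function of $(Y,U)$. Together with Lemma 4, this yields

$$F(X)\ge F(X|\tau)+I(\tau;Y,U)+\frac{E\|Y'-Y\|^2}{2\theta}-o(1).\tag{12}$$

*Step 3: Reduction to a Step Function.* The conditions (11) define a closed convex set that depends only on $(U,\tau)$. The conditional mean $Y'$ therefore satisfies them too.

Let $y_i$ be $(Y-a_i)/(b_i-a_i)$ clipped to $[0,1]$, and let $\beta_i=(b_i-a_i)^2/2\theta$. The same operation turns $Y'$ into $1_{[d_i,\infty)}$ on $J_i$. Since clipping is a contraction,

$$\frac{\|Y'-Y\|^2}{2\theta}\ge\sum_i\beta_i\|y_i-1_{[d_i,\infty)}\|^2_{\mathcal L^2(J_i)}.$$

By Lemma 3, the function

$$\tilde p(t_1,\dots,t_L\mid Y,U)=\prod_i\frac{\beta_i}e\exp\big(-\beta_i\|y_i-1_{[t_i,\infty)}\|^2_{\mathcal L^2(J_i)}\big)$$

has integral at most one over $\prod_iJ_i$. Consequently,

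$$I(\tau;Y,U)\ge E\log\frac{\tilde p(\tau\mid Y,U)}{p(\tau)}\ge h(\tau)+E\sum_i\log\frac{\beta_i}e-\frac{E\|Y'-Y\|^2}{2\theta}.$$

Insert this in (12), and use (4) and $\beta_i\ge(1-\varepsilon)^2\Delta_i^2/2\theta$. Letting $\theta\to0$ and then $\varepsilon\to0$ gives the lower bound in (9). The lower bound in (10) follows in the same way from

$$H(Y)+H(U|Y)=I(\tau;Y,U)+H(Y,U\mid\tau).$$

### B. A Matching Test Channel

Lemma 3 suggests perturbing each location by logistic noise whose scale depends on the jump. Because $F(X|\tau)$ is large, we do this in a way that preserves the law of the source exactly.

Fix $A\ge1$. Let $\pi_\delta$ be the density of the law with distribution function $1/(1+e^{-\delta^2w/2})$, conditioned on $[-A,A]$, and let $\pi_0$ be uniform there. Let $\Pi_\delta$ be the distribution function of $\pi_\delta$. Then $\pi_\delta\le C(1+\delta^2)$. The function $\Xi_\delta=\Pi_\delta-1_{[0,\infty)}$ is bounded by one, is supported in $[-A,A]$, and depends continuously on $\delta$ in $\mathcal L^2$.

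*Step 1: The Coupling.* Let $\tilde X$ be a PSM built from $(\tilde\tau,\mathbf f)$, with jumps $\tilde\Delta_i$. Generate $\tilde Y$ from $(\tilde X,\tilde\tau)$ by channels that come within $\theta$ of $F(X|\tau)$. We may assume that $\tilde Y=E(\tilde X\mid\tilde Y,\tilde\tau)$.

Cut $[0,1]$ into $\lceil\theta^{-1/2}\rceil$ equal blocks. If the $\tilde d_i$ lie in distinct blocks, let $\delta_i$ be the value of $f_i-f_{i-1}$ at the left end of the block containing $\tilde d_i$. Otherwise, set all $\delta_i=0$. Given all these variables, draw independent $W_i\sim\pi_{\delta_i}$. Reflect $\tilde d_i+\theta W_i$ into the block of $\tilde d_i$ if it falls outside, and sort the resulting points to obtain $\tau$.

The $\delta_i$ depend only on $\mathbf f$ and on the numbers of points in the blocks. Symmetric noise with reflection preserves the uniform law on a block. Thus $\tau$ is Poisson and independent of $\mathbf f$, and the process $X$ built from $(\tau,\mathbf f)$ is a PSM. Moreover, $|d_i-\tilde d_i|\le A\theta$.

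Let $\mathcal G$ be the event that the $\tilde d_i$ lie in distinct blocks, at distance more than $A\theta$ from their ends. Then $P(\mathcal G)\to1$.

*Step 2: The Rate.* On $\mathcal G$, the conditional density of $\tau$ given $(\tilde\tau,\mathbf f)$ is $\theta^{-L}\prod_i\pi_{\delta_i}(W_i)$. It is always at most $\theta^{-L}L!\prod_iC(1+\delta_i^2)$. Since $\tilde\tau$ is independent of $\mathbf f$,

$$\begin{aligned}I(X;\tilde\tau,\tilde Y)&\le I(\tau;\tilde\tau\mid\mathbf f)+I(\tilde X;\tilde Y\mid\tilde\tau)\\&\le h(\tau)+\mu\log\frac1\theta-\mu Eh(\pi_\Delta)+I(\tilde X;\tilde Y\mid\tilde\tau)+o(1).\end{aligned}\tag{13}$$

*Step 3: The Reconstruction.* Put $\hat\Delta_i=E(\tilde\Delta_i\mid\tilde Y,\tilde\tau)$. A competing estimate is the difference of the averages of $\tilde Y$ over the two intervals of length $s$ adjacent to $\tilde d_i$, replaced by zero if some piece is shorter than $s$. Comparison with it gives

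$$E\sum_i|\hat\Delta_i-\tilde\Delta_i|^2\le C\Big(s^{-1}E\|\tilde X-\tilde Y\|^2+s^{2\gamma}+E[L;\min_i\ell_i<s]\Big).$$

As $s$ is arbitrary, the left side tends to zero. Define

$$Y=\tilde Y+\hat V,\qquad\hat V(t)=1_{\mathcal G}\sum_i\hat\Delta_i\,\Xi_{\hat\Delta_i}\big((t-\tilde d_i)/\theta\big).$$

This is a function of $(\tilde\tau,\tilde Y)$. It replaces each sharp edge by a logistic ramp.

*Step 4: The Distortion.* The difference $V=X-\tilde X$ is supported in the $A\theta$-neighborhood $N$ of $\tilde\tau$, and $\|V\|^2\le8A\theta LM^2$. The complement of $\mathcal G$ therefore contributes $o(\theta)$ to $E\|V\|^2$. Let $\bar V=E(V\mid\tilde\tau,\mathbf f,\tilde Y)$. On $\mathcal G$,

$$\bar V(t)=\sum_i(f_i-f_{i-1})(t)\,\Xi_{\delta_i}\big((t-\tilde d_i)/\theta\big).$$

On the block of $\tilde d_i$, both $(f_i-f_{i-1})(t)$ and $\delta_i$ are within $2M\theta^{\gamma/2}$ of $\tilde\Delta_i$. Using also Step 3 and the continuity of $\Xi_\delta$, we obtain

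$$E\|\bar V-\hat V\|^2=o(\theta),\qquad E\|V-\bar V\|^2=\mu\theta\,E\Big[\Delta^2\int\Pi_\Delta(1-\Pi_\Delta)\Big]+o(\theta).$$

Now write

$$X-Y=(\tilde X-\tilde Y)+(\bar V-\hat V)+(V-\bar V).$$

The third term is orthogonal in expectation to the first two. The second is supported in $N$, and

$$E\int_N|\tilde X-\tilde Y|^2\le E\int_N|\tilde X|^2=O(\theta).$$

The remaining cross term is thus $o(\theta)$, and

$$E\|X-Y\|^2=E\|\tilde X-\tilde Y\|^2+\mu\theta\,E\Big[\Delta^2\int\Pi_\Delta(1-\Pi_\Delta)\Big]+o(\theta).\tag{14}$$

By scaling, with $\beta=\Delta^2/2$,

$$-h(\pi_\Delta)+\beta\int\Pi_\Delta(1-\Pi_\Delta)=\log\beta+\zeta(\beta A),$$

where $|\zeta(s)|\le C+\log^+(1/s)$. The standard logistic law has entropy $2$ and $\int\Pi(1-\Pi)=1$, so $\zeta(s)\to-1$ as $s\to\infty$. By (H2), $E\zeta(\beta A)\to-1$ as $A\to\infty$. Combining (4), (13), and (14), and letting $\theta\to0$ and then $A\to\infty$, proves (9).

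### C. Coding a Single Realization

Cut $[0,1]$ into $\lceil1/\theta\rceil$ equal blocks, and let $O$ list the numbers of points of $\tau$ in them. Then $H(O)=\mu\log(1/\theta)+O(1)$. For each value $o$, choose a configuration $\sigma(o)$ with these numbers for which $G(X_{\sigma(o)})$ is at most the conditional average of $G(X_\sigma)$ given $O=o$.

Build $\tilde X=X_{\sigma(O)}$ from the same $\mathbf f$ as $X$. Code it nearly optimally given $O$, with $Y=E(\tilde X\mid Y,O)$. Then $H(Y)\le H(O)+H(Y|O)$. Outside the union $N$ of the occupied blocks we have $X=\tilde X$, while

$$E\int_N|X-Y|^2\le2E\int_N(X^2+\tilde X^2)\le4\mathcal R(0)\mu\theta.$$

This proves (10) and completes the proof of Proposition 2. □

The last construction uses neither (H1) nor (H2). Applied to $F$, it shows that every PSM satisfies

$$F(X)\le F(X|\tau)+\mu\log(1/\theta)+O(1).\tag{15}$$

## IV. The Cost of Restarting the Smooth Process

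In this section $f$ is Gaussian, with spectral density $S=\hat{\mathcal R}$ of one of two types.

- **(S1)** $S$ is positive and $\mathcal C^1$, and $\omega S'(\omega)/S(\omega)=-\alpha+O(|\omega|^{-\eta})$ at infinity, where $\alpha=2r+1>1$ and $\eta>0$.
- **(S2)** $S(\omega)=\exp(-(1+\omega^2)^{q/2})$, where $0<q<1$.

Condition (S1) covers all Matérn spectra. It implies $S(\omega)\sim a|\omega|^{-\alpha}$ for some $a>0$, and we then write $\Omega=(a/\theta)^{1/\alpha}$.

Let $\Lambda=\log(1/\theta)$ and

$$\Phi(\theta)=\frac1{2\pi}\int g(S/\theta)\,d\omega.$$

The function $\bar R=\Phi^*$ is the classical rate-distortion function of $f$ per unit time [5]. By (6), we need the excess of $F_\ell$ over $\ell\Phi$.

Let $K_\ell$ be the covariance operator of $f$ on $[0,\ell]$. We begin with the more tractable excess

$$B_\ell(\theta)=\log\det(\mathrm{Id}+K_\ell/\theta)-\frac\ell{2\pi}\int\log(1+S/\theta)\,d\omega.$$

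The next lemma is proved in the Appendix. In it and in Proposition 6, limits are taken as $\theta\to0$ for fixed $\ell\in(0,1]$, and inequalities hold for small $\theta$ uniformly in $\ell$.

*Lemma 5:*

1) Under (S1), $B_\ell(\theta)-\frac\alpha4\Lambda$ converges to a limit $b(\ell)$, and its absolute value is at most $C\ell^{-2/3}$.
2) Under (S2), $B_\ell(\theta)\sim2c_q\Lambda^2$ and $B_\ell(\theta)\le C\Lambda^2$.

The function $g$ is not smooth at the water level. We pass from the logarithm to $g$ by a positivity argument in the style of Karamata's Tauberian theorem [16].

*Proposition 6:*

1) Under (S1), $F_\ell-\ell\Phi-\frac\alpha8\Lambda$ converges to $\frac12b(\ell)+\frac\alpha8$, and its absolute value is at most $C\ell^{-2/3}$.
2) Under (S2), $F_\ell-\ell\Phi\sim c_q\Lambda^2$ and $0\le F_\ell-\ell\Phi\le C\Lambda^2$.

*Proof:* Let $(e_k)$ be an orthonormal eigenbasis of $K_\ell$. Then $\lambda_k=\frac1{2\pi}\int S|\hat e_k|^2$ and $\sum_k|\hat e_k|^2=\ell$. Jensen's inequality gives Berezin's bound

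$$\mathcal E(t):=\sum_k\min(\lambda_k,t)-\frac\ell{2\pi}\int\min(S,t)\,d\omega\ge0.$$

For $x\ge0$ we have

$$\log(1+x/\theta)=\int_0^\infty\frac{\min(x,t)}{(t+\theta)^2}dt,\qquad2g(x/\theta)=\int_\theta^\infty\frac{\min(x,t)}{t^2}dt.$$

Thus $B_\ell$ and $2(F_\ell-\ell\Phi)$ are the integrals of $\mathcal E$ against these two kernels, and both are nonnegative.

Consider the positive measure $m_\theta(dt)=\theta^{-1}\mathcal E(\theta t)(1+t)^{-3}dt$ on the compact interval $[0,\infty]$. A change of variables gives

$$B_\ell(\theta)-B_\ell(s\theta)=\int k_s\,dm_\theta,\qquad2(F_\ell-\ell\Phi)-B_\ell(\theta)=\int k\,dm_\theta,\tag{16}$$

where

$$k_s(t)=(1+t)^3\Big[\frac1{(t+1)^2}-\frac1{(t+s)^2}\Big],\qquad k(t)=(1+t)^3\Big[\frac{1_{t>1}}{t^2}-\frac1{(t+1)^2}\Big].$$

Since $k_2\ge\frac12$ and $k$ is bounded,

$$|2(F_\ell-\ell\Phi)-B_\ell(\theta)|\le Cm_\theta([0,\infty])\le2C\big(B_\ell(\theta)-B_\ell(2\theta)\big).$$

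With Lemma 5, this proves part 2) and the uniform bound in part 1).

Under (S1), the measures $m_\theta$ have bounded mass, and $\int k_s\,dm_\theta\to\frac\alpha4\log s$. This limit equals $\int k_s\,dm$ for $m(dt)=\frac\alpha4t(1+t)^{-3}dt$.

The $k_s$ are continuous on $[0,\infty]$. Their successive derivatives in $s$ at $s=1$ are nonzero multiples of $(1+t)^{-i}$, $i\ge0$. By the Weierstrass theorem, their integrals determine a finite measure. Hence $m_\theta\to m$ weakly. As $k$ is continuous on $[0,\infty]$ except at $t=1$, we get $\int k\,dm_\theta\to\int k\,dm=\alpha/4$. The limit in part 1) follows from (16). □

## V. Rate-Distortion Functions of the Piecewise-Smooth Model

### A. Gaussian Pieces

*Proposition 7:* Let $f$ be Gaussian and satisfy (S1), let $\mu\ge0$, and put

$$\kappa=\frac{(2r+1)^2}8+\mu\,\frac{(2r+1)(2r+9)}8.$$

There is a constant $C_\mu$ such that, as $D\to0$,

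$$R_\mu(D)=\bar R(D)+\kappa\log\bar R(D)+C_\mu+o(1),\tag{17}$$

$$R^{\rm op}_\mu(D)=\bar R(D)+\big(\kappa+\tfrac12\big)\log\bar R(D)+O(1).\tag{18}$$

Here $\bar R(D)\sim\frac\alpha{2\pi}\big(\frac{a\alpha}{2\pi rD}\big)^{1/(2r)}$.

*Proof:* We have $\sum_i\ell_i=1$ and $E\sum_i\ell_i^{-2/3}<\infty$. Dominated convergence in (6), with Propositions 2 and 6, gives

$$F(X)=\Phi+\Big(\mu+(1+\mu)\frac\alpha8\Big)\Lambda+\text{const}+o(1)=\Phi+\kappa\log\Omega+\text{const}+o(1).\tag{19}$$

The substitution $\omega=\Omega y$ shows that $\Phi\sim\frac{\alpha^2}{2\pi(\alpha-1)}\Omega$.

To apply Proposition 1, consider the span of $\sin(\pi kt/\ell)$, $1\le k\le m$, extended by zero outside $[0,\ell]$. Every $v$ in it has $\|v'\|\le\pi m\|v\|/\ell$, so at least three quarters of its energy lies in $|\omega|\le2\pi m/\ell$. By the min–max principle, the $m$th eigenvalue of $K_\ell$ is at least $c(\ell/m)^\alpha$.

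The longest piece has $\ell\ge1/(L+1)$. The count $n$ in Proposition 1 therefore satisfies $1+n\ge c\Omega/(L+1)$. Averaging that proposition over $\tau$, with Jensen's inequality for its upper bound, and using Proposition 2, we find

$$G(X)=F(X)+\tfrac12\log\Omega+O(1).\tag{20}$$

Let $J$ be $F(X)$ or $G(X)$. Let $\theta$ and $\theta'$ attain the suprema defining $\Phi^*(D)$ and $J^*(D)$. Both tend to zero with $D$, and

$$(J-\Phi)(\theta)\le J^*(D)-\bar R(D)\le(J-\Phi)(\theta').\tag{21}$$

As functions of $s=1/(2\theta)$, both $J$ and $\Phi$ are concave and asymptotic to the same multiple of $s^{1/\alpha}$. By the monotone density theorem [16], their one-sided derivatives are asymptotic to the derivative of that power. Hence $\theta'/\theta\to1$, and

$$D\sim\frac{a\alpha}{\pi(\alpha-1)}\Omega^{1-\alpha},\qquad\bar R(D)\sim\frac{\alpha\Omega}{2\pi}.$$

Inserting (19) and (20) in (21) completes the proof. □

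*Proposition 8:* Let $f$ be Gaussian and satisfy (S2), and let $\mu\ge0$. As $D\to0$, both $R_\mu(D)$ and $R^{\rm op}_\mu(D)$ equal

$$\bar R(D)+\big((1+\mu)c_q+o(1)\big)\log^2\frac1D.$$

*Proof:* Here $\Phi\sim\frac q{2\pi(1+q)}\Lambda^{1+1/q}$. Propositions 1, 2, and 6 give

$$J=\Phi+((1+\mu)c_q+o(1))\Lambda^2$$

for both $J=F(X)$ and $J=G(X)$. In particular, $J\sim\Phi$.

The maximizer $\theta'$ satisfies $J(\theta')-D/2\theta'\ge J(D)-\frac12>0$ for small $D$. Thus $J(\theta')\ge J(D)-\frac12$ and $D/2\theta'\le J(\theta')$. Together these imply $\log(1/\theta')\sim\log(1/D)$. The same argument applies to the maximizer for $\Phi$, and (21) gives the result. □

Subtracting the case $\mu=0$ in these two propositions gives (2) and (3).

### B. Non-Gaussian and Bounded Pieces

The pieces in [2] are bounded, which excludes Gaussian processes. The price (2) occurs within that narrower model as well.

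*Proposition 9:*

1) Every PSM whose spectral density satisfies (S1), Gaussian or not, has $R_\mu(D)\le\bar R(D)+\kappa\log\bar R(D)+O(1)$.
2) For every $r>1/2$, there is a uniformly bounded $f$ with autocorrelation in $B^{2r}_{\infty,\infty}$ (that is, in $\mathcal C^{2r}$ when $2r$ is not an integer) such that, for every $\mu$,

$$R_\mu(D)-R_0(D)=\mu\,\frac{(2r+1)(2r+9)}8\log R_0(D)+O(1).$$

*Proof:* By the right side of (7), $F_\ell$ is at most its Gaussian value. By (15) and (19), $F(X)$ exceeds its Gaussian value by at most a constant. This proves 1).

For 2), convolve $(1+\omega^2)^{-\alpha/2}$ with $|\hat\chi|^2$, where $\chi\ne0$ is real, smooth, and supported in $(-\frac12,\frac12)$. The resulting $S$ satisfies (S1), and its autocorrelation is supported in $(-1,1)$. On $[0,1]$, the corresponding Gaussian process has the law of the stationary process of period two

$$\sum_{k\in\mathbb Z}s_k\xi_ke_k(t),\qquad s_k^2\asymp(1+|k|)^{-\alpha}.$$

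Here $e_k(t)=\cos\pi kt$ for $k\ge0$ and $e_k(t)=\sin\pi kt$ for $k<0$, $s_{-k}=s_k$, and the $\xi_k$ are independent standard normal.

Fix $1<\rho<2r$, and let $w_k=(1+|k|)^{-\rho}$ and $T=\sum_kw_k\xi_k^2$. The variable $T$ is finite and invariant under time shifts. By the Schwarz inequality, the process is bounded by $C\sqrt T$.

Define $f$ by reweighting the Gaussian law with the density $\varrho(T)=c(T_0-T)_+$, where $T_0>ET$. This process is centered, stationary, and bounded. It satisfies (H1) and (H2), since the density is bounded. By symmetry the $\xi_k$ remain uncorrelated, and their variances change by

$$E\big[(\xi_k^2-1)\big(\varrho(T)-\varrho(T-w_k\xi_k^2)\big)\big]=O(w_k).$$

In particular, the new autocorrelation has Fourier coefficients $O(|k|^{-2r-1})$, so it lies in $B^{2r}_{\infty,\infty}$.

Apply (7) on $[0,\ell]$, with $j$ taken from the Gaussian covariance. The supremum in (7) is at most $cT_0$. As a function of $(\xi_k)$, $j$ is a constant plus a quadratic form of norm at most $\frac12$. Reweighting therefore changes its mean by $O(\sum_kw_k)=O(1)$.

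Thus $F_\ell$ differs from its Gaussian value by $O(1)$, uniformly in $\ell$ and $\theta$. Proposition 2 gives (19) with a bounded error, and (21) finishes the proof. □

### C. Two Examples

For Gauss–Markov pieces, $\mathcal R(t)=e^{-\nu|t|}$, every constant is explicit. Here $\alpha=2$ and $a=2\nu$. Dominated convergence gives

$$\Phi-\frac{2\Omega}\pi\longrightarrow-\frac1{4\pi}\int\log(1+\nu^2/\omega^2)\,d\omega=-\frac\nu2.$$

By (A2), $B_\ell=\log(\Omega/4\nu)+o(1)$. Also $E\log\Delta^2=-\gamma_E$, where $\gamma_E$ is Euler's constant. We use Propositions 2 and 6 and apply (21) with $2\Omega/\pi$ in place of $\Phi$, for which the maximizer is $\Omega=4\nu/(\pi D)$. For $\mu>0$ this gives

$$R_\mu(D)=\frac{4\nu}{\pi^2D}-\frac\nu2+\frac{1+\mu}2\log\frac{\sqrt e}{\pi D}+\mu\log\frac{4\nu}{\mu\pi^2D^2}-\mu\gamma_E+o(1).$$

For constant pieces with standard normal heights, $F_\ell=g(\ell/\theta)$. Then (9) gives $F(X)=\frac{3\mu+1}2\Lambda+\text{const}+o(1)$. The Shannon distortion-rate function is therefore asymptotic to a constant times $e^{-2R/(3\mu+1)}$.

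## VI. Limitations and Conclusion

How far the edge budget of [2] can be improved depends on the background. For Gaussian pieces satisfying (S1), the true price is a single logarithm, with the coefficient in (2). For those satisfying (S2), it is a squared logarithm. The extra cost in the second case comes from restarting the process, so better addressing of the edge cannot remove it.

Our codes are existence results and are not practical. The constant in (17) is in general given only through Fredholm determinants, and (18) has a bounded rather than a vanishing error. We have not proved matching upper bounds for fixed-length codes. Nor have we determined the restart cost for analytic pieces ($q\ge1$) or for general non-Gaussian pieces. Under (H1) and (H2), Proposition 2 and (6) reduce these last two questions to the study of a single piece.

## Appendix: Wiener–Hopf Determinants

### A. An Exact Identity

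We use the continuous analog of the Geronimo–Case–Borodin–Okounkov identity, due to Basor and Chen [17]. Let $\psi=\hat c$ be real, even, and in $\mathcal L^1\cap W^{1,2}$. Put

$$\varphi(\omega)=\exp\int_0^\infty c(x)e^{i\omega x}dx,\qquad u=\bar\varphi/\varphi=1+\hat v.$$

Let $\Gamma_\ell$ be the real symmetric operator on $\mathcal L^2(0,\infty)$ with kernel $v(x+y+\ell)$. Let $\mathcal W_\ell$ be the Fourier multiplier $e^\psi$ compressed to $\mathcal L^2(0,\ell)$. Then

$$\log\det\mathcal W_\ell=\frac\ell{2\pi}\int\psi+\int_0^\infty xc(x)^2dx+\log\det(\mathrm{Id}-\Gamma_\ell^2).$$

After exponentiation, both sides are continuous in $\psi\in\mathcal L^1\cap W^{1,2}$, so the identity for Schwartz functions implies the general case.

We take $\psi=\log(1+S/\theta)$ and obtain

$$B_\ell=B_\infty+\log\det(\mathrm{Id}-\Gamma_\ell^2),\qquad B_\infty:=\int_0^\infty xc(x)^2dx.\tag{A1}$$

For example, if $S=2\nu/(\nu^2+\omega^2)$ and $\nu_1^2=\nu^2+\Omega^2$, then $\varphi=(\nu_1-i\omega)/(\nu-i\omega)$ and $\Gamma_\ell$ has rank one. In that case

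$$B_\ell=\log\frac{(\nu_1+\nu)^2-(\nu_1-\nu)^2e^{-2\nu_1\ell}}{4\nu\nu_1}.\tag{A2}$$

In our problem $\ell$ is fixed and the symbol degenerates as $\theta\to0$, so both terms of (A1) must be estimated. Under (S1), the coefficient $(\alpha/2)^2$ that appears below is a Fisher–Hartwig exponent [18], produced by the zero of $S$ at infinity.

### B. The Main Term

For even $\phi$ with integrable derivative, put

$$\mathcal Q\phi(x)=-\frac1\pi\int_0^\infty\phi'(\omega)\sin\omega x\,d\omega.$$

Then $\mathcal Q\psi=xc(x)$, so $B_\infty=\int_0^\infty(\mathcal Q\psi)^2dx/x$. Replacing $\phi(\omega)$ by $\phi(\omega/\Omega)$ replaces $\mathcal Q\phi(x)$ by $\mathcal Q\phi(\Omega x)$.

*Case (S1).* We may assume $\eta<\min(1,\alpha-1)$. Suppose that

$$|\phi'(\omega)|\le\varepsilon(1+|\omega|)^{-1-\eta}.\tag{A3}$$

Then $|\mathcal Q\phi(x)|\le C\varepsilon\min(1,x^\eta)$ and $\|\mathcal Q\phi\|\le C\varepsilon$. Hence $\int_0^\infty|\mathcal Q\phi|\,dx/x\le C\varepsilon$. Also, $\mathcal Q\phi$ vanishes at infinity.

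Decompose

$$\psi(\omega)=\frac\alpha2\log\frac{\Omega^2+\omega^2}{1+\omega^2}+\phi_1(\omega)+\phi_2(\omega/\Omega)+\phi_3(\omega/\Omega),$$

where

$$\phi_1(\omega)=\log\frac{S(\omega)(1+\omega^2)^{\alpha/2}}a,\quad\phi_2(y)=\log\frac{1+|y|^\alpha}{(1+y^2)^{\alpha/2}},\quad\phi_3(y)=\log\frac{1+\theta/S(\Omega y)}{1+|y|^\alpha}.$$

The functions $\phi_1$ and $\phi_2$ do not depend on $\theta$ and satisfy (A3) with $\varepsilon=C$.

For $y\ge1/\Omega$, condition (S1) gives $\theta/S(\Omega y)=y^\alpha\exp O((\Omega y)^{-\eta})$ and

$$|\phi_3'(y)|\le C(\Omega y)^{-\eta}y^{-1}\min(1,y^\alpha).$$

For $0\le y\le1/\Omega$, we have $|\phi_3'(y)|\le C\Omega^{1-\alpha}$. So $\phi_3$ satisfies (A3) with $\varepsilon=C\Omega^{-\eta}$.

The transform of the first term of $\psi$ is $\frac\alpha2(e^{-x}-e^{-\Omega x})$. By Frullani's formula, its square contributes

$$\frac{\alpha^2}4\log\frac{(1+\Omega)^2}{4\Omega}$$

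to $B_\infty$. All four transforms are uniformly bounded, so the products involving $\phi_3$ contribute $O(\Omega^{-\eta})$. The other contributions converge by dominated convergence, after the substitution $x\mapsto x/\Omega$ in those that do not involve $\phi_1$. Therefore

$$B_\infty=\frac\alpha4\Lambda+\text{const}+o(1).$$

*Case (S2).* Here $\psi$ decreases on $(0,\infty)$. Monotone convergence in the identity

$$\int_0^\infty e^{-\varepsilon x}\sin yx\,\sin zx\,\frac{dx}x=\frac14\log\frac{\varepsilon^2+(y+z)^2}{\varepsilon^2+(y-z)^2}$$

gives, with $\phi(y)=\psi(\Lambda^{1/q}y)/\Lambda$,

$$\frac{B_\infty}{\Lambda^2}=\frac1{2\pi^2}\int_0^\infty\!\!\int_0^\infty\phi'(y)\phi'(z)\log\frac{y+z}{|y-z|}\,dy\,dz.$$

For $\Lambda\ge1$ we have $|\phi'(y)|\le qy^{q-1}e^{1-y^q}$, and $\phi'(y)\to-qy^{q-1}1_{y<1}$ almost everywhere. Dominated convergence and the substitution $z=sy$ on $\{z<y\}$ give $B_\infty/\Lambda^2\to2c_q$.

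### C. The Remainder

If $\|\Gamma_\ell\|<1$, the inequality $-\log(1-x)\le x(1-\log(1-x))$ gives

$$0\le B_\infty-B_\ell\le\|\Gamma_\ell\|_{\rm HS}^2\Big(1+\log\frac1{1-\|\Gamma_\ell\|^2}\Big).\tag{A4}$$

*The operator norm.* We use the classical interpretation of $\|\Gamma_\ell\|$ as the cosine of an angle between past and future [19]. Let

$$w=|\varphi|^{-2}=\frac{\theta}{S+\theta},\qquad\|z\|_w^2=\frac1{2\pi}\int|\hat z|^2w.$$

Take real unit vectors $p_1,p_2\in\mathcal L^2(0,\infty)$. Obtain $z_1$ by applying the multiplier $\bar\varphi$ to $p_1(-x)$, and $z_2$ by applying $\varphi$ to $p_2(x-\ell)$. These are unit vectors for $\|\cdot\|_w$, supported in $(-\infty,0]$ and $[\ell,\infty)$ respectively. Moreover,

$$\langle z_1,z_2\rangle_w=\langle\Gamma_\ell p_1,p_2\rangle=:\rho.$$

Let $\chi$ be a fixed smooth step with values in $[0,1]$, dilated to equal one on $(-\infty,0]$ and zero on $[\ell,\infty)$. Let $\mathcal M$ be the norm of multiplication by $\chi$ for $\|\cdot\|_w$. Since $z_1=\chi(z_1-\rho z_2)$, we have $1\le\mathcal M^2(1-\rho^2)$. Thus

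$$1-\|\Gamma_\ell\|^2\ge\mathcal M^{-2}.$$

Under (S2), $\theta/2\le w\le1$ for $\theta\le1$, so $\mathcal M^2\le2/\theta$.

Under (S1), $w(\omega)\le C(1+|\omega-\omega'|)^\alpha w(\omega')$, uniformly in $\theta$. Take a Littlewood–Paley decomposition $\chi=\sum_{k\ge0}\chi_k$. The term $\chi_k$ has spectrum in $|\omega|\le2^{k+1}$, and $\|\chi_k\|_\infty\le C\min(1,(2^k\ell)^{-\alpha})$. Splitting the frequency axis into intervals of length $2^k$ shows that multiplication by $\chi_k$ has norm at most $C2^{k\alpha/2}\|\chi_k\|_\infty$. Summing over $k$ gives $\mathcal M\le C\ell^{-\alpha/2}$.

*The Hilbert–Schmidt norm.* We have

$$\|\Gamma_\ell\|^2_{\rm HS}\le\int_\ell^\infty(xv(x))^2\frac{dx}x\le\min\big(\ell^{-1/2}\|xv\|^2_{\mathcal L^4},\ \ell^{-1}\|xv\|^2\big).\tag{A5}$$

The Fourier transform of $xv$ is $-iu'$. Also $u=e^{-i\tilde\psi}$, where the odd function $\tilde\psi$ is the Hilbert transform of $\psi$.

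Under (S1), $\psi'=S'/(S+\theta)$ converges to $S'/S$ in $\mathcal L^{4/3}$, by dominated convergence. By M. Riesz's theorem, $\tilde\psi'$ converges in $\mathcal L^{4/3}$. Since $\tilde\psi(0)=0$, the function $u$ converges pointwise, and so $u'=-i\tilde\psi'u$ converges in $\mathcal L^{4/3}$. By the Hausdorff–Young inequality, $xv$ converges in $\mathcal L^4$.

Now (A5), applied also to differences, shows that $\|\Gamma_\ell\|^2_{\rm HS}\le C\ell^{-1/2}$ and that $\Gamma_\ell$ converges in Hilbert–Schmidt norm. Hence $\det(\mathrm{Id}-\Gamma_\ell^2)$ converges. By (A4),

$$0\le B_\infty-B_\ell\le C\ell^{-1/2}(1+\log(1/\ell))\le C\ell^{-2/3}.$$

In particular the limiting determinant is positive. This proves part 1) of Lemma 5.

Under (S2), $\|xv\|^2=\|u'\|^2/2\pi=\|\psi'\|^2/2\pi$. The function $|\psi'|$ is dominated by $|S'/S|$, which is bounded and vanishes at infinity, while $\int|\psi'|=2\psi(0)=O(\Lambda)$. Thus $\|\psi'\|^2=o(\Lambda)$. For fixed $\ell$, (A4) and (A5) give $B_\infty-B_\ell=o(\Lambda^2)$. Since $B_\ell\le B_\infty$ for all $\ell$, this proves part 2). □
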